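# The $\ell_{2,q}$ regularization with overlapping groups: Lower bound theory and its critical exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the local minimizers of least squares with a nonconvex $\ell_{2,q}$ penalty whose groups overlap. The main example is the isotropic $\mathrm{TV}^q$ model on a grid of dimension $D$. For disjoint groups and every $q\in(0,1)$, the nonzero groups have a lower bound that depends neither on the data nor on the problem size. We show that with overlap such bounds undergo a phase transition in $q$. Firstly, below an exponent $q_D$, the fraction of pixels with a nonzero gradient smaller than $\varepsilon$ is $O(\varepsilon^s)$, uniformly in the data and the resolution. Secondly, for $D\ge3$ this exponent is sharp: above it, strict local minimizers for bounded data can have arbitrarily weak edges on a fixed fraction of the grid. Thirdly, $q_2=0.543\ldots$ solves $2^q+q=2$, and $1/2<q_3\le q_2$. Fourthly, we find the critical exponent for sliding windows of coordinates.

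**Keywords:** Overlapping groups; Lower bound; Isotropic total variation; Local minimizer; Phase transition

## 1. Introduction

Many signals are sparse in groups, either in their entries or in their differences. To restore such a signal from an observation $d$ with measurement matrix $A\ne0$, one often solves

$$\min_{x\in\mathbf R^N}F(x):=\|Ax-d\|^2+\alpha R(x),\qquad R(x):=\sum_i\|G_ix\|^q,\tag{1}$$

where $\alpha>0$, $0<q<1$ and the $G_i$ are linear maps. Since algorithms cannot be expected to find a global minimizer, one wants to know what all local minimizers look like.

When the $G_i$ select disjoint groups of coordinates, Feng, Yan and Wu [1, Theorem 3.1], extending the scalar result of [2], proved that every local minimizer satisfies

$$G_ix\ne0\quad\Longrightarrow\quad\|G_ix\|\ge\iota:=\Big(\frac{\alpha q(1-q)}{2\|A\|_2^2}\Big)^{\frac1{2-q}}.\tag{2}$$

This holds for every $q$, and $\iota$ involves neither $d$ nor $N$. It explains the sparsity of solutions and motivates thresholding algorithms. Overlapping groups are left as a future problem in [1].

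The most prominent overlapping model is isotropic $\mathrm{TV}^q$ restoration. Here $x$ is defined on $\Omega=\{1,\dots,\ell\}^D$, $N=\ell^D$, and

$$R(x)=\sum_{p\in\Omega}\|\nabla_px\|^q,\qquad \nabla_px=(x_{p+e_k}-x_p)_{k=1}^D,\tag{3}$$

where a component is $0$ if $p+e_k\notin\Omega$. The model is used because it is expected to give flat regions separated by clear edges [3]. Lower bounds supporting this were proved for anisotropic models by Nikolova [4] and by Chen, Ng and Zhang [5]. The closest work to ours is that of Zeng and Wu [6], who obtained a lower bound for isotropic models.

These results concern a fixed grid. A bound on every gradient cannot be independent of the grid, since two large flat regions can sustain a small jump between them. The appropriate analogue of (2) is that weak edges are rare. We therefore define

$$\mathcal W_{D,q}(\varepsilon):=\sup\frac1N\#\{p:\ 0<\|\nabla_px\|\le\varepsilon\iota\},\tag{4}$$

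where the supremum is over all $\ell,A,d,\alpha$ and all local minimizers $x$ of (1), (3). For the anisotropic model the corresponding quantity is at most $\varepsilon^{2-q}$ for every $q$; see Remark 3.3. To our knowledge, it was not known for any $q$ whether $\mathcal W_{D,q}(\varepsilon)\to0$ when $D\ge2$. The answer turns out to depend on $q$. Our results are as follows.

- For $q$ below an exponent $q_D$, defined by a $D$-dimensional minimization, $\mathcal W_{D,q}(\varepsilon)\le C\varepsilon^s$ with $s>0$. Moreover, the number of edge pixels is controlled by the objective value; see Theorem 3.1 and Corollary 3.2.
- For $D\ge3$ and $q>q_D$, $\mathcal W_{D,q}(\varepsilon)$ does not tend to $0$, even for denoising with data in $[0,1]$. For all but finitely many $q<q_D$ we also find its exact decay exponent; see Theorems 4.4 and 4.5.
- We have $1/2<q_3\le q_2=0.543\ldots$; see Proposition 2.4. Thus for volume images the two customary choices $q=1/2$ and $q=2/3$ lie on opposite sides of the transition.
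- For sliding windows of $B$ coordinates, (2) survives up to a constant below a critical exponent, and can fail exponentially above it; see Theorem 5.1.

For $D=2$ we prove decay for $q<q_2$ and failure for $q\ge0.85$. We do not settle the range in between.

Section 2 defines the critical exponent. Section 3 proves the positive result and Section 4 its sharpness. Section 5 treats sliding windows, and Section 6 concludes.

## 2. Notations and preliminaries

We write $\|\cdot\|$ for the Euclidean norm and assume $D\ge2$ in Sections 2–4. The positive constants $C,c$ may change from line to line. Unless stated otherwise, they do not depend on $\ell,A,d,\alpha$ or $\varepsilon$. For a real vector $g\ne0$, a real or complex vector $y$, and $1<\beta<2$, let

$$Q_g^\beta(y):=\|y\|^2-\beta\frac{|g^Ty|^2}{\|g\|^2},\qquad Q_g:=Q_g^{2-q}.$$

The eigenvalues of these forms lie in $[-1,1]$. Given $x$, put

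$$V_x:=\{v:\ G_iv=0\text{ whenever }G_ix=0\},\qquad R_x(y):=\sum_{G_ix\ne0}\|G_iy\|^q.$$

The function $R_x$ is smooth near $x$, and its Hessian form at $x$ is

$$H_x(v)=q\sum_{G_ix\ne0}\|G_ix\|^{q-2}Q_{G_ix}(G_iv).$$

The following optimality conditions are standard; compare [4] and [1, Theorem 5.3].

**Lemma 2.1.** (i) *If $x$ is a local minimizer of $F$, then $2\|Av\|^2+\alpha H_x(v)\ge0$ for all $v\in V_x$.*

(ii) *Suppose that $H_x(v)\ge-K\|v\|^2$ and $R_x'(x)v=b^Tv$ for all $v\in V_x$. If $A=I$, $\alpha K<2$ and $d=x+\alpha b/2$, then $x$ is a strict local minimizer of $F$.*

**Proof.** Let $F_x(y)=\|Ay-d\|^2+\alpha R_x(y)$. It is smooth near $x$ and equals $F$ on $x+V_x$, which gives (i).

In (ii), the restriction of $F_x$ to $x+V_x$ has zero gradient and positive definite Hessian at $x$. For small $v\in V_x$ and $w\perp V_x$,

$$F(x+v+w)=F_x(x+v+w)+\sum_{G_ix=0}\|G_iw\|^q\ge F_x(x+v)-C'\|w\|+c'\|w\|^q,$$

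with $C',c'>0$ independent of $v,w$. Since $q<1$, this exceeds $F(x)$ unless $v=w=0$. □

**Definition 2.2.** For $g\in\mathbf R^D$ and $0<h\le2$, let

$$\Gamma_h(g)_{kl}:=\tfrac12\big(|g_k|^h+|g_l|^h-|g_k-g_l|^h\big),\qquad \kappa_D(h):=\min_{\|g\|=1}\frac{g^T\Gamma_h(g)g}{\operatorname{tr}\Gamma_h(g)}.$$

For $0<q<1$, let

$$h_D(q):=\inf\{h:\ (2-q)\kappa_D(h)>1\},\qquad s_D(q):=2-q-h_D(q).$$

The *critical exponent* is $q_D:=\sup\{q:\ s_D(q)>0\}$.

The function $\kappa_D$ is continuous and $\kappa_D(2)=1$. Hence $h_D(q)<2$. As $h_D$ is nondecreasing, $s_D$ is strictly decreasing and is positive for small $q$.

The matrix $\Gamma_h(g)$ is the covariance of fractional Brownian motion at the times $g_1,\dots,g_D$. We use its classical spectral representation [7]. Set

$$Z(y):=(e^{\mathrm iy_k}-1)_{k=1}^D,\qquad\Phi_\beta(y):=Q_y^\beta(Z(y)),\qquad\Phi_\beta(0):=0.$$

The function $\Phi_\beta$ is even, and

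$$|\Phi_\beta(y)|\le\|Z(y)\|^2\le\min\{\|y\|^2,4D\}.\tag{5}$$

**Lemma 2.3.** *For $0<h<2$ there is $c_h>0$ such that, for all unit vectors $g$,*

$$\int_0^\infty\Phi_\beta(\omega g)\,\omega^{-1-h}d\omega=c_h\big(\operatorname{tr}\Gamma_h(g)-\beta g^T\Gamma_h(g)g\big).\tag{6}$$

**Proof.** We have $\operatorname{Re}(Z_k\overline{Z_l})=(1-\cos y_k)+(1-\cos y_l)-(1-\cos(y_k-y_l))$. By scaling, $\int_0^\infty(1-\cos\omega t)\omega^{-1-h}d\omega=\frac12c_h|t|^h$ for some $c_h>0$. □

**Proposition 2.4.** *We have $s_D(q)\le s_2(q)=\log_2(2-q)-q$. Thus $q_2=0.543\ldots$ is the root of $2^q+q=2$, and $0<q_D\le q_2$. Moreover, $q_3>1/2$.*

**Proof.** The vector $(1,-1,0,\dots,0)/\sqrt2$ gives $\kappa_D(h)\le2^{h-2}$. For the reverse inequality when $D=2$, expand

$$\|g\|^2\operatorname{tr}\Gamma_h(g)-g^T\Gamma_h(g)g=\sum_{k<l}T_{kl},\qquad T_{kl}=uv(u+v)\big(u^{h-1}+v^{h-1}-(u+v)^{h-1}\big),\tag{7}$$

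where $u,v$ are the two consecutive gaps between the points $0,g_k,g_l$.

Let $D=2$ and $1\le h\le2$, and scale so that $u+v=1$. Concavity gives $T_{12}\le(2^{2-h}-1)/4$. Since $|g_1|+|g_2|\ge1$, convexity gives $\|g\|^2\operatorname{tr}\Gamma_h(g)\ge2^{-h}$. Therefore $\kappa_2(h)=2^{h-2}$ on $[1,2]$, and the statements about $s_D$ and $s_2$ follow.

The Appendix shows that $\kappa_3(3/2)>2/3$. By continuity, $(2-q)\kappa_3(h)>1$ for some $q>1/2$ and some $h<2-q$. □

## 3. Lower bound theory below the critical exponent

The proof of (2) rescales one group and leaves the others fixed, which is impossible when groups overlap. We perturb the gray levels instead. For any function $\varphi$, the image $(\varphi(x_p))_p$ belongs to $V_x$.

**Theorem 3.1.** *Let $0<q<q_D$ and $0<s<s_D(q)$. There is $C=C(D,q,s)$ such that every local minimizer $x$ of* (1), (3) *satisfies, for all $\sigma>0$,*

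$$\sum_{0<\|\nabla_px\|\le\sigma}\Big(\frac{\sigma}{\|\nabla_px\|}\Big)^s\le C\Big(N\Big(\frac\sigma\iota\Big)^{2-q}+\min\{N,\sigma^{-q}R(x)\}\Big).\tag{8}$$

**Proof.** The left side increases with $s$. So we may assume that $s=2-q-h$, where $(2-q)\kappa_D(h)>1$. Write $a_p=\|\nabla_px\|$ and, when $a_p>0$, $g_p=\nabla_px/a_p$.

Let $v_p=e^{\mathrm i\omega x_p}$. Then $\|v\|^2=N$ and $\nabla_pv=e^{\mathrm i\omega x_p}Z(\omega\nabla_px)$. Apply Lemma 2.1(i) to the real and imaginary parts of $v$ and add. Since $2\|A\|_2^2=\alpha q(1-q)\iota^{q-2}$, we get

$$0\le N\iota^{q-2}+\sum_{a_p>0}a_p^{q-2}\Phi_{2-q}(\omega a_pg_p).$$

Integrating against $\sigma^s\omega^{-1-h}d\omega$ over $(1/\sigma,\infty)$ gives

$$0\le\frac Nh\Big(\frac\sigma\iota\Big)^{2-q}+\sum_{a_p>0}\Big(\frac\sigma{a_p}\Big)^sJ\Big(g_p,\frac{a_p}\sigma\Big),\qquad J(g,y):=\int_y^\infty\Phi_{2-q}(\omega g)\,\omega^{-1-h}d\omega.\tag{9}$$

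For a unit vector $g$ we have $\operatorname{tr}\Gamma_h(g)\ge1$. Hence (6) and (5) yield

$$J(g,y)\le-c_h\big((2-q)\kappa_D(h)-1\big)+\frac{y^{2-h}}{2-h}.$$

So there is $y_0\in(0,1)$ such that $J(g,y)\le-c$ for all $y\le y_0$ and all unit $g$. For $y>y_0$, (5) gives $y^{-s}J(g,y)\le4Dy_0^{q-2}/h$. Thus (9) implies

$$\sum_{0<a_p\le y_0\sigma}(\sigma/a_p)^s\le C\big(N(\sigma/\iota)^{2-q}+\#\{p:a_p>y_0\sigma\}\big).$$

Each remaining term on the left of (8) is at most $y_0^{-s}$. Finally, $\#\{p:a_p>y_0\sigma\}\le\min\{N,(y_0\sigma)^{-q}R(x)\}$. □

**Corollary 3.2.** *Under the assumptions of Theorem 3.1, $\mathcal W_{D,q}(\varepsilon)\le C\varepsilon^s$ for $0<\varepsilon\le1$. Every nonzero gradient of a local minimizer $x$ has norm at least $c\,\iota N^{-1/s}$, and*

$$\alpha\,\#\{p:\nabla_px\ne0\}\le C\big(N\|A\|_2^2+F(x)\big).\tag{10}$$

**Proof.** For the first two claims take $\sigma=\iota$. For (10), take $\sigma=1$ and use $\#\{p:a_p>1\}\le R(x)\le F(x)/\alpha$. □

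When a fixed scene is sampled more and more finely, the scaling that balances the two terms of $F$ is $\alpha\asymp\ell$. If $\|A\|_2\le1$ and $F(x)=O(N)$, then (10) allows only $O(\ell^{D-1})$ edge pixels. So all such local minimizers are piecewise constant, with edge sets of uniformly bounded rescaled area.

**Remark 3.3.** In the anisotropic model each group is a single difference, and every term of $H_x$ is nonpositive. Applying Lemma 2.1(i) to the indicators of the level sets of $x$ and summing gives $\sum_{G_ix\ne0}(\iota/|G_ix|)^{2-q}\le N$ for all $q$. The transition proved next is therefore caused by the isotropic coupling.

## 4. Sharpness of the critical exponent

A gradient $g$ contributes negative curvature along $g$ and positive curvature across it. We shall arrange gradients of many sizes so that the positive curvature of the larger ones compensates for the negative curvature of the smaller ones. We first find a suitable distribution of gradients, then make it finite, and then realize it on the grid.

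Up to Theorem 4.4, we fix

$$0<q'<q<1,\qquad0<h<h_D(q'),\qquad s:=2-q-h\ne0,\tag{11}$$

and $\beta\in(2-q,2-q')$. Note that $s$ may be negative. By the definition of $h_D$,

$$\beta\kappa_D(r)<1\qquad\text{for }0<r\le h.\tag{12}$$

### 4.1. A stable distribution of gradients

**Lemma 4.1.** *There is a smooth $f\ge0$ on $\mathbf R^D$, vanishing near $0$ but not identically, such that $f(g)\le C\|g\|^{-D-h}$ and*

$$\int f(g)\Phi_\beta(\omega g)\,dg\ge0\qquad\text{for all }\omega\in\mathbf R.$$

**Proof.** For a smooth probability density $\mu$ on the unit sphere, put

$$k_\mu(u)=\int\Phi_\beta(e^u\theta)\mu(\theta)\,d\theta,\qquad\mathcal K(\mu,r)=\int_{\mathbf R}k_\mu(u)e^{-ru}du.$$

By (5), $|k_\mu(u)|\le\min\{e^{2u},4D\}$. By (6) and (12), each $r\in(0,h]$ admits a $\mu$ with $\mathcal K(\mu,r)>0$. This would suffice if $f$ could be singular at $0$. To remove the singularity, we lower the exponent slowly before cutting off. Fix a smooth $\zeta:\mathbf R\to[0,1]$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$.

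*Step 1: cut off at a small exponent.* Let $\mu_*$ be the uniform density and $k_*=k_{\mu_*}$. Expanding the squares shows that $\Phi_\beta(\lambda\theta)$ equals

$$2D-\beta\Big(1+\big(\textstyle\sum_k\theta_k\big)^2\Big)$$

plus terms with phases $\lambda\theta_k$ or $\lambda(\theta_k-\theta_l)$, $k\ne l$. Nonzero linear forms have absolutely continuous laws on the sphere. So the Riemann–Lebesgue lemma gives $k_*(u)\to2D-2\beta>0$ as $u\to\infty$.

Choose $m,X>0$ such that $k_*\ge m$ on $[X,\infty)$. Then choose $0<h_0<\min\{h,1\}$ so small that

$$\frac m{h_0}e^{-h_0(X+1)}\ge1+e^{2X}.\tag{13}$$

Since $\int_{-\infty}^X|k_*(u)|e^{-h_0u}du\le e^{2X}$, we have $\mathcal K(\mu_*,h_0)\ge1$. We also have

$$I_0(z):=\int k_*(y-z)e^{-h_0y}\zeta(y)\,dy\ge\min\{1,e^{-h_0z}\}.\tag{14}$$

Indeed, if $z\le-X$, the integrand is nonnegative and the range $y\ge1$ contributes at least $1$. If $z>-X$, substitute $y=z+u$, note that $\zeta(z+u)=1$ for $u\ge X+1$, and use (13).

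*Step 2: vary the exponent.* The function $\mathcal K$ is linear in $\mu$ and continuous in $r$. A partition of unity on $[h_0,h]$ therefore gives a smooth family $\mu_r$ with $\mathcal K(\mu_r,r)>0$ and $\mu_{h_0}=\mu_*$. Write $k_r=k_{\mu_r}$.

Take a smooth $\rho:\mathbf R\to[h_0,h]$ that equals $h_0$ on $(-\infty,1]$ and $h$ on $[2,\infty)$. For $\eta>0$ define

$$w_\eta(y)=\exp\Big(-\int_0^y\rho(\eta u)\,du\Big),\qquad f(e^y\theta)=e^{-Dy}\zeta(y)w_\eta(y)\mu_{\rho(\eta y)}(\theta).$$

For each fixed $\eta$, this $f$ has the required smoothness, support and decay. In polar coordinates,

$$\int f(g)\Phi_\beta(e^{-z}g)\,dg=I_\eta(z):=\int k_{\rho(\eta y)}(y-z)w_\eta(y)\zeta(y)\,dy.$$

It remains to find $\eta$ with $I_\eta>0$ on $\mathbf R$.

*Step 3: check positivity.* We claim that there are $z_0,\eta_0>0$ such that $I_\eta(z)>0$ for $z\ge z_0$ and $\eta\le\eta_0$. Otherwise there are $z_n\to\infty$ and $\eta_n\to0$ with $I_{\eta_n}(z_n)\le0$. Passing to a subsequence, $\rho(\eta_nz_n)\to r$. Since $\rho$ is Lipschitz, $\rho(\eta_n(z_n+u))\to r$ locally uniformly in $u$. Substituting $y=z_n+u$ gives

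$$I_{\eta_n}(z_n)/w_{\eta_n}(z_n)\to\mathcal K(\mu_r,r)>0$$

by dominated convergence, with majorant $\min\{e^{2u},4D\}\max\{e^{-h_0u},e^{-hu}\}$. This contradiction proves the claim.

The integrands of $I_\eta$ and $I_0$ agree for $y\le1/\eta$. Hence $|I_\eta-I_0|\le8De^{-h_0/\eta}/h_0$ everywhere. By (14), $I_\eta>0$ also on $(-\infty,z_0]$ when $\eta$ is small. □

### 4.2. A finite system of gray levels

Let $T\subset\mathbf R$ be finite. A *type* is a pair $(t,g)\in T\times\mathbf R^D$ with $t+g_k\in T$ for all $k$. It describes a pixel with value $t$ and gradient $g$. For a function $\varphi$ of the gray level, put $\Delta_{t,g}\varphi=(\varphi(t+g_k)-\varphi(t))_{k=1}^D$.

**Lemma 4.2.** *For each $0<\varepsilon\le1/2$ there are a finite set $T\subset[-2,2]$ and weights $m(t,g)\ge0$ on its types, with $m(t,0)=1$ for all $t\in T$, such that the following hold.*

(i) *The function $E(\varphi)=\sum_{t,\,g\ne0}m(t,g)\|g+\Delta_{t,g}\varphi\|^q$ on $\mathbf R^T$ satisfies $\|E'(0)\|_\infty\le C$ and $E''(0)\succeq-CI$.*

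(ii) *The types with $0<\|g\|\le\varepsilon$ carry at least a fraction $c\min\{1,\varepsilon^s\}$ of the total weight.*

**Proof.** *Step 1: truncate.* Take $f$ from Lemma 4.1. After a dilation, we may assume it is not identically zero on the unit ball. Let $\zeta_0$ be a smooth cutoff with values in $[0,1]$, equal to $1$ for $\|g\|\le1/2$ and to $0$ for $\|g\|\ge1$. Put

$$f_\varepsilon(g)=\varepsilon^{-D-h}f(g/\varepsilon)\zeta_0(g).$$

This function is supported in $c\varepsilon\le\|g\|\le1$, and $\varepsilon^{-D-h}f(g/\varepsilon)\le C\|g\|^{-D-h}$. In particular, the cutoff removes mass at most $C$. Therefore

$$\begin{gathered}\int f_\varepsilon(g)\Phi_\beta(\omega g)\,dg\ge-C,\qquad\int f_\varepsilon(g)\|g\|^2dg\le C,\\ \int f_\varepsilon(g)\|g\|^{2-q}dg\le C\max\{1,\varepsilon^s\},\qquad\int_{\|g\|\le\varepsilon}f_\varepsilon(g)\|g\|^{2-q}dg\ge c\varepsilon^s.\end{gathered}\tag{15}$$

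*Step 2: discretize.* Put $w(g)=\delta^Df_\varepsilon(g)$ for $g\in\delta\mathbf Z^D$. For $\delta$ small enough, depending on $\varepsilon$, the bounds (15) hold for the corresponding sums against $w$, the first one for $|\omega|\le\pi/\delta$. For the last three, this is convergence of Riemann sums.

For the first, write $f_\varepsilon(g)\Phi_\beta(\omega g)$ as a finite sum of terms $u_\nu(g)e^{\mathrm i\omega\nu^Tg}$. Here $\nu\in\{0,\pm e_k,e_k-e_l\}$, and $u_\nu\in C_c^\infty$ does not depend on $\omega$. By Poisson summation, the error in each term is

$$\sum_{n\in\mathbf Z^D\setminus\{0\}}\widehat{u_\nu}(2\pi n/\delta-\omega\nu).$$

The arguments have norm at least $\pi\|n\|_\infty/\delta$. So the error tends to $0$ with $\delta$, uniformly for $|\omega|\le\pi/\delta$.

The operator $\psi\mapsto\Delta_{\cdot,g}\psi$ has Fourier multiplier $Z(\omega g)$. Parseval's identity on $\delta\mathbf Z$ now gives, for finitely supported $\psi$,

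$$\sum_{t\in\delta\mathbf Z}\sum_{g\ne0}w(g)Q_g^\beta(\Delta_{t,g}\psi)\ge-C\|\psi\|^2.\tag{16}$$

*Step 3: restrict the gray levels.* We use a cutoff in the manner of IMS localization [8]. Let

$$T=\delta\mathbf Z\cap[-2,2],\qquad\chi(t)=\max\{1-|t|,0\},\qquad m(t,g)=\chi(t)^2w(g)\|g\|^{2-q}\quad(g\ne0).$$

Every pair of positive weight is a type. Both $\#T$ and $\sum_t\chi(t)^2$ are comparable to $1/\delta$, so (ii) follows from (15). Next,

$$\Big|\frac{\partial E}{\partial\varphi(t)}(0)\Big|=q\Big|\sum_gw(g)\sum_kg_k\big(\chi(t-g_k)^2-\chi(t)^2\big)\Big|\le2\sum_gw(g)\|g\|^2\le C.$$

Extend $\varphi$ by zero outside $T$. Then

$$\varphi^TE''(0)\varphi=q\sum_{t\in\delta\mathbf Z}\sum_{g\ne0}w(g)Q_g(\chi(t)\Delta_{t,g}\varphi).$$

We have $\chi(t)\Delta_{t,g}\varphi=y-r$, where $y=\Delta_{t,g}(\chi\varphi)$ and $r_k=(\chi(t+g_k)-\chi(t))\varphi(t+g_k)$. With $\gamma=1-(2-q)/\beta\in(0,1)$, one has $Q_g=(1-\gamma)Q_g^\beta+\gamma\|\cdot\|^2$. Hence

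$$Q_g(y-r)\ge Q_g(y)-2\|y\|\|r\|-\|r\|^2\ge(1-\gamma)Q_g^\beta(y)-(1+\gamma^{-1})\|r\|^2.$$

For fixed $g$, $\sum_t\|r\|^2\le\|g\|^2\|\varphi\|^2$. Summing, and using (16) with $\psi=\chi\varphi$ together with $\sum_gw(g)\|g\|^2\le C$, proves (i). □

### 4.3. From gray levels to the grid

Put $e_0=0$, and call $S(p)=\{p+e_0,\dots,p+e_D\}$ the *stencil* at $p$. A set is *linked* if any two of its points are joined by a chain of stencils contained in the set, with consecutive stencils intersecting. If $x$ is constant on a linked set, then so is every $v\in V_x$. The next lemma is the only place where $D\ge3$ is needed.

**Lemma 4.3.** *Let $D\ge3$. Fix a finite set $T$ and weights $m(t,g)\ge0$ on its types, with total $M>0$. Put $\Lambda=40^{-D}N/M$. For all large $\ell$ there are disjoint linked sets $\Omega_t\subset\{2,\dots,\ell-1\}^D$, $t\in T$, and a set of sites, called junctions, with the following properties.*

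(i) *Each junction $p$ has a type $(t,g)$, and $p\in\Omega_t$, $p+e_k\in\Omega_{t+g_k}$ for $1\le k\le D$. There are $\Lambda(m(t,g)+o(1))$ junctions of this type as $\ell\to\infty$.*

(ii) *If $p$ is not a junction and $S(p)\subset\bigcup_t\Omega_t$, then $S(p)$ lies in a single $\Omega_t$.*

**Proof.** All distances in this proof are in the maximum norm.

*Step 1: build one junction.* Read indices modulo $D+1$. Let $u_i=e_i-e_{i+1}$ and define the *arms*

$$P_i=\bigcup_{k=1}^8S(ku_i),\qquad i=0,\dots,D.$$

Since $ku_i+e_i=(k+1)u_i+e_{i+1}$, the arm $P_i$ is linked and contains $e_i$.

Give each point $y$ the additional coordinate $y_0=1-\sum_{k\ge1}y_k$. Then $e_0,\dots,e_D$ become the standard basis $E_0,\dots,E_D$ of $\mathbf Z^{D+1}$. The points of $P_i$ are $k(E_i-E_{i+1})+E_j$, and their $i$th coordinate is positive. Apart from $E_i$, each has exactly one negative coordinate, namely the $(i+1)$th. Hence the arms are disjoint.

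Suppose that $p\ne0$ and $S(p)\subset\bigcup_iP_i$. We show that $S(p)$ lies in one arm. Write its points as $\tilde p+E_j$, where $\tilde p\ne0$ has coordinate sum zero. If $\tilde p$ had two negative coordinates, so would some $\tilde p+E_j$. Thus it has exactly one, say the $(i+1)$th, and $\tilde p+E_j\in P_i$ for all $j\ne i+1$. The same holds for $j=i+1$, unless $\tilde p=E_l-E_{i+1}$ for some $l$. In that case $\tilde p+E_l\in P_i$ forces $l=i$, and again $\tilde p+E_{i+1}=E_i\in P_i$.

*Step 2: build a column of junctions.* Call the direction $e_2$ vertical, and let $\pi$ delete the second coordinate of $\mathbf Z^D$. Since $D\ge3$, each $u_i$ has a nonzero entry outside the second position. No other $u_j$ has an entry of the same sign there. Therefore

$$\|\pi(8u_i-ku_j)\|_\infty\ge8\qquad(i\ne j,\ 0\le k\le8).\tag{17}$$

Define the $i$th *rail* as $\bigcup_nS(8u_i+ne_2)$, with *position* $\pi(8u_i)$. The $i$th *strand* is the union of this rail and the arms $P_i+40ne_2$. It is linked.

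By (17), no stencil meets a rail and a different strand. Nor can a stencil meet arms with different $n$. By Step 1, the strands are disjoint, and the only stencils inside their union that meet two of them are the $S(40ne_2)$. The sites $40ne_2$ are the junctions of this column.

Place translates of the column at all horizontal positions in $(40\mathbf Z\cap[20,\ell-20])^{D-1}$. Keep the rail stencils based at heights $2,\dots,\ell-2$. Keep the junctions at heights in $[4\#T+20,\ell-20]$, together with their arms. There are $(1+o(1))40^{-D}N$ junctions in total.

Give the type $(t,g)$ to a fraction $m(t,g)/M+o(1)$ of the columns. Label the strands of such a column $t,t+g_1,\dots,t+g_D$, in this order.

*Step 3: join equal labels.* Let $t$ be the $j$th element of $T$. From $\{2,\dots,\ell-2\}^{D-1}$, remove the cube of radius $2$ around the position of every rail whose label is not $t$. The *plate* of $t$ is the union of the $S(p)$ with $p_2=4j$ and $\pi p$ in the remaining set.

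Rail positions are at least $8$ apart, so the shell at distance $3$ from each removed center is intact. These shells are connected by nearest-neighbor steps because $D-1\ge2$. Hence the remaining set is connected. Stencils at neighboring sites intersect, so the plate is linked.

The plate shares a stencil with every rail labeled $t$. It is at distance at least $2$ from all other plates and from all strands with other labels. Taking $\Omega_t$ to be the union of this plate and the strands labeled $t$ proves the lemma. □

### 4.4. The phase transition

**Theorem 4.4.** *Let $D\ge3$, $A=I$, and assume* (11)*. There are $\alpha_0,c>0$ such that the following holds for all $0<\alpha\le\alpha_0$, $0<\varepsilon\le1/2$ and $\ell\ge\ell_0(\varepsilon)$. For some $d\in[0,1]^N$, problem* (1), (3) *has a strict local minimizer $x\in[0,1]^N$ with*

$$\#\{p:\ 0<\|\nabla_px\|\le\varepsilon\}\ge c\min\{1,\varepsilon^{2-q-h}\}\,N.\tag{18}$$

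**Proof.** Apply Lemma 4.3 to the weights of Lemma 4.2. Put $x=t$ on $\Omega_t$, and $x=3$ elsewhere. For large $\ell$, (18) follows from Lemma 4.2(ii) and Lemma 4.3(i). By Lemma 4.3(ii), any nonzero gradient outside the junctions has a stencil meeting both $\bigcup_t\Omega_t$ and its complement. Its norm is therefore at least $1$.

Let $v\in V_x$. Since $\Omega_t$ is linked, $v$ takes a constant value $\varphi(t)$ on it. The junctions of type $(t,0)$ show that $\#\Omega_t\ge\Lambda/2$ for large $\ell$. Hence $\Lambda\|\varphi\|^2\le2\|v\|^2$. We can write

$$R_x(x+v)=\Lambda E_\ell(\varphi)+R_1(x+v).$$

Here $E_\ell$ is $E$ with weights $m(t,g)+o(1)$, and $R_1$ collects the nonzero gradients outside the junctions.

There are finitely many types, so $E_\ell$ satisfies Lemma 4.2(i) with $C+1$ in place of $C$ when $\ell$ is large. The gradients occurring in $R_1$ have norm at least $1$. Thus $\|R_1'(x)\|_\infty\le2D$ and $R_1''(x)\succeq-4DI$. Define

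$$b=R_1'(x)+\sum_{t\in T}\frac{\Lambda}{\#\Omega_t}\,\frac{\partial E_\ell}{\partial\varphi(t)}(0)\,\mathbf 1_{\Omega_t}.$$

Then, for a constant $K$ independent of $\varepsilon$ and $\ell$, and all $v\in V_x$,

$$R_x'(x)v=b^Tv,\qquad\|b\|_\infty\le K,\qquad H_x(v)\ge-K\|v\|^2.$$

For $\alpha\le1/K$, Lemma 2.1(ii) shows that $x$ is a strict local minimizer with data $d=x+\alpha b/2\in[-3,4]^N$. Finally, replace $x,d,\alpha$ by $(x+3)/7$, $(d+3)/7$, $7^{q-2}\alpha$. This change of variables divides $F$ by $49$ and preserves (18). □

We can now state the main result.

**Theorem 4.5.** *Let $D\ge3$ and $0<q<1$.*

(i) *If $q<q_D$, then $\mathcal W_{D,q}(\varepsilon)=O(\varepsilon^s)$ as $\varepsilon\to0$, for every $0<s<s_D(q)$.*

(ii) *If $q>q_D$, then $\inf_{\varepsilon>0}\mathcal W_{D,q}(\varepsilon)>0$. This remains true if* (4) *is restricted to $A=I$, one sufficiently small $\alpha$, data in $[0,1]^N$, and strict local minimizers.*

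(iii) *For all but finitely many $q<q_D$, $\mathcal W_{D,q}(\varepsilon)=\varepsilon^{s_D(q)+o(1)}$ as $\varepsilon\to0$.*

**Proof.** Part (i) is contained in Corollary 3.2. For the other parts fix $\alpha\le\alpha_0$ in Theorem 4.4, so that $\iota$ is a constant, and apply that theorem with $\varepsilon\iota$ in place of $\varepsilon$.

(ii) Choose $q'\in(q_D,q)$. Then $h_D(q')\ge2-q'$, so every $h\in(2-q,2-q')$ satisfies (11). The minimum in (18) is then $1$.

(iii) Suppose $h_D$ is continuous at $q<q_D$. Every $h\in(0,h_D(q))$ then satisfies (11) for some $q'<q$, so $\mathcal W_{D,q}(\varepsilon)\ge c\varepsilon^{2-q-h}$ for small $\varepsilon$. Let $h$ increase to $h_D(q)$ and combine with (i).

By Definition 2.2, $h_D$ is definable in the real exponential field. This structure is o-minimal, and a function of one variable definable in an o-minimal structure has finitely many discontinuities [9]. □

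### 4.5. The planar case

Lemma 4.3 lets flat regions pass around one another, which is impossible in the plane. A simpler construction shows that a restriction on $q$ is still necessary there. Its data are not bounded uniformly in $\ell$.

**Proposition 4.6.** *If $0.85\le q<1$, then $\mathcal W_{2,q}(\varepsilon)\ge1/4$ for every $\varepsilon>0$.*

**Proof.** Let $\ell$ be a multiple of $4$. Set $x_{(i,j)}=3^{i-\ell},0,0,2$ when $j\equiv1,2,3,0\pmod4$, respectively. Each row with $j\equiv1$ has the gradients $3^{-k-1}(2,-1)$ for $0\le k\le\ell-2$. All other nonzero gradients have norm at least $1$.

Fix such a row $j$ and let $v\in V_x$. Then $v$ is constant on row $j+1$. Let $y_k$ be $v_{(\ell-k,j)}$ minus this constant. Up to a fixed positive factor, the small gradients of the row contribute

$$\sum_{k=0}^{\ell-2}3^{k(2-q)}\big[(y_k-3y_{k+1})^2-(1-q)(2y_k-y_{k+1})^2\big]$$

to $H_x(v)$. The bracket is at least $3.6y_{k+1}^2-y_k^2$, because $1-q\le0.15$ and $1.4a^2-5.4ab+5.25b^2\ge0$. Since $3^{2-q}<3.6$, telescoping bounds the sum below by $-y_0^2$.

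Thus $H_x(v)\ge-K\|v\|^2$ with $K$ independent of $\ell$. Apply Lemma 2.1(ii) with $b=R_x'(x)$ and $\alpha=1/K$, and let $\ell\to\infty$. □

## 5. Overlapping windows of coordinates

We return to groups of coordinates. Let $D\ge1$, and let $U\subset\mathbf Z^D$ be a window of $B\ge2$ points. As in translation-invariant group denoising [10], take

$$R(x)=\sum_{p:\ p+U\subset\Omega}\|x_{p+U}\|^q.\tag{19}$$

For $0<\theta\le1$ define

$$\gamma_B(\theta):=\min_{0\ne y\in[0,\infty)^B}\frac{(\sum y_j^{1+\theta})^2}{\sum y_j^2\,\sum y_j^{2\theta}}.$$

This function is continuous. It is nondecreasing because $t\mapsto\log\sum y_j^t$ is convex. Also $\gamma_B(1)=1$ and $\gamma_B(1/2)<1$. Hence $(2-q)\gamma_B(1-q/2)=1$ has a unique root $q_B^*\in(0,1)$.

**Theorem 5.1.** (i) *If $q<q_B^*$, there is $c=c(q,U)>0$ such that every nonzero group of every local minimizer of* (1), (19) *has norm at least $c\iota$.*

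(ii) *If $q>q_B^*$, there are a window $U\subset\mathbf Z$ of $B$ points, $r\in(0,1)$ and $\alpha>0$ with the following property. For $A=I$, every large $N$ and suitable data, a strict local minimizer has a nonzero group of norm at most $Cr^N$.*

**Proof.** (i) Choose $\theta<1-q/2$ with $(2-q)\gamma_B(\theta)>1$. For $y_j=\operatorname{sgn}(g_j)|g_j|^\theta$ we have $Q_g(y)\le-c\|y\|^2\le-c\|g\|^{2\theta}$. With a smaller $c$, this persists when each $y_j$ is multiplied by a factor close enough to $1$.

Write $a_p=\|x_{p+U}\|$, and suppose $0<a_{p_0}\le\iota$. For a small fixed $\eta>0$, use the test vector

$$v_j=e^{-\eta\|j-p_0\|}\operatorname{sgn}(x_j)\min\{|x_j|,\iota\}^\theta,$$

which lies in $V_x$. Every group with $0<a_p\le\iota$ contributes a negative term to $H_x(v)$. The term of $p_0$ is at most $-ca_{p_0}^{q-2+2\theta}$.

The groups with $a_p>\iota$, together with $2\|Av\|^2/\alpha$, contribute at most $(B+1)\iota^{q-2}\|v\|^2\le C\iota^{q-2+2\theta}$. Since $q-2+2\theta<0$, Lemma 2.1(i) gives $a_{p_0}\ge c\iota$.

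(ii) Let $\theta=1-q/2$. Up to scaling and order, any nonzero nonnegative vector can be approximated by vectors $(y_u)_{u\in U}=(r^u)_{u\in U}$, with $r\in(0,1)$ and $\min U=0$. So we can choose $r,U$ such that

$$\sum_{u\in U}y_u^{2\theta}(1-\lambda y_u^{1-\theta})>0,\qquad\lambda:=(2-q)\frac{\sum y_u^{1+\theta}}{\|y\|^2}.\tag{20}$$

Put $x_j=r^j$, so that $x_{p+U}=r^py$. The Cauchy–Schwarz inequality gives

$$Q_y(v_{p+U})\ge\sum_u(1-\lambda y_u^{1-\theta})v_{p+u}^2.$$

Hence $H_x$ is bounded below by a diagonal form. Its $j$th coefficient is $q\|y\|^{q-2}r^{j(q-2)}$ times the part of the sum (20) over those $u$ with $1\le j-u\le N-\max U$.

For $j>\max U$, these $u$ form a final segment of $U$. As $u$ increases, the terms of (20) can change sign only from negative to positive. So these coefficients are nonnegative. The remaining ones are bounded independently of $N$, and Lemma 2.1(ii) applies. □

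**Remark 5.2.** Hölder's inequality gives $\gamma_B(\theta)\ge B^{-(1-\theta)/(1+\theta)}$. So part (i) covers $q=1/2$ for all windows with at most $17$ points. The data in part (ii) grow with $N$, in contrast with Theorem 4.4.

## 6. Conclusion

For disjoint groups, the lower bound theory treats all exponents $0<q<1$ alike. For overlapping groups it has a critical exponent. Below $q_D$, every local minimizer of the isotropic $\mathrm{TV}^q$ model has few weak edges at every resolution. Above $q_D$ this fails in all dimensions $D\ge3$, already for denoising of bounded data.

We have not settled the endpoint $q=q_D$ or the planar range $q_2\le q<0.85$. Our counterexamples are local minimizers, so global minimizers may have few weak edges in a larger range of $q$.

## 7. Appendix: the inequality $\kappa_3(3/2)>2/3$

Let $h=3/2$ and $a_k=|g_k|^{1/2}$. By (7) and compactness, it suffices to prove for $g\ne0$ that

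$$\sum_{k<l}\epsilon_{kl}<\sum_ka_k^7,\qquad\epsilon_{kl}:=3T_{kl}-a_k^3a_l^3(a_k+a_l).$$

Each $\epsilon_{kl}$ is homogeneous of degree $7$ in $(a_k,a_l)$. Let $\{a_k,a_l\}=\{1,r\}$ with $r\le1$. A zero entry of $g$ may be given either sign.

If $g_k,g_l$ have opposite signs, then

$$T_{kl}=r^2(1+r^2)\big(1+r-\sqrt{1+r^2}\big)\le(1-2^{-1/2})r^2(1+r^2)(1+r),$$

so $\epsilon_{kl}\le P(r):=0.88r^2+0.64r^5$. If they have the same sign, then

$$T_{kl}=r^2(1-r^2)\big(r+\sqrt{1-r^2}-1\big)\le(\sqrt2-1)r^2(1-r^2),$$

so $\epsilon_{kl}\le L(r):=1.25r^2-3.25r^4$.

On $[0,1]$ we have

$$P(r)-r^7\le0.62,\qquad L(r)\le0.13,\qquad0.64r^5-r^7\le0.026.$$

Each of these functions has one positive critical point, and the maxima are $0.612\ldots$, $0.120\ldots$ and $0.0258\ldots$. For $0.6\le u\le1$ and $0\le v\le u$, maximizing a quadratic in $v^2$ gives

$$P(v)+u^7L(v/u)-v^7\le\frac{(0.88+1.25u^5)^2}{13u^3}+0.026\le0.376.\tag{21}$$

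The last step holds because the fraction is convex in $u$ and is below $0.35$ at both endpoints.

Order and scale the entries so that $(a_1,a_2,a_3)=(1,u,v)$ with $1\ge u\ge v$. We must show that $Y:=\sum_{k<l}\epsilon_{kl}-u^7-v^7<1$. This is clear if $u=0$. Otherwise there are four cases.

- If all signs agree, then $Y\le0.39$.
- If $g_1$ has the exceptional sign and $u\ge0.6$, then (21) gives $Y\le0.62+0.376$. If $u<0.6$, then $Y\le2P(0.6)+0.13<0.87$.
- If $g_2$ has the exceptional sign, then $\epsilon_{23}\le u^7P(v/u)\le P(v)$. Hence $Y\le[P(u)-u^7]+[P(v)+L(v)-v^7]\le0.62+0.376$.
- If $g_3$ has the exceptional sign, then $\epsilon_{13}\le P(v)\le P(u)$. Hence $Y\le[P(u)+L(u)-u^7]+u^7[P(v/u)-(v/u)^7]\le0.376+0.62$.

The last two cases use (21) with its first variable equal to $1$. In every case $Y<1$. □
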